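# ON REDUCING α-NONEXPANSIVE MULTI-VALUED MAPPINGS TO NONEXPANSIVE MAPPINGS IN HILBERT AND BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a self-mapping of a closed convex set reducible if it has the same approximate fixed point sequences as some single-valued nonexpansive self-mapping. Let $0<\alpha<1$ and $X=\ell_p(Z)$, where $1\le p<\infty$ and $Z$ is a nonzero Banach space. We prove that all single-valued α-nonexpansive self-mappings of bounded closed convex subsets of $X$ are reducible if and only if $X$ is a Hilbert space. For multi-valued mappings with closed bounded values, the condition is that $X$ is a Hilbert space and $\alpha>\frac12$. In the positive cases the residual is comparable, with constants depending only on α, to that of the resolvent of a monotone equilibrium problem. The same results hold for generalized α-nonexpansive mappings.

**Key Words and Phrases:** α-nonexpansive multi-valued mapping, approximate fixed point, split equilibrium problem, characterization of Hilbert spaces.

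**2020 Mathematics Subject Classification:** 47H09, 47H10, 47H05, 46C15.

## 1. Introduction

All spaces below are real, and $C$ is a nonempty closed convex subset of a Banach space. We write $CB(C)$ for the family of nonempty closed bounded subsets of $C$ and $d_H$ for the Hausdorff metric. The *residual* of $T:C\to CB(C)$ is $r(x)=d(x,Tx)$, and $\mathrm{Fix}(T)$ is its zero set. A sequence $\{x_n\}\subset C$ with $r(x_n)\to0$ is an *approximate fixed point sequence*. Single-valued mappings are regarded as mappings with one-point values.

Fix $0<\alpha<1$, and for $\sigma\in\{1,2\}$ consider the inequality

$$d_H(Tx,Ty)^\sigma\le(1-2\alpha)\|x-y\|^\sigma+\alpha d(y,Tx)^\sigma+\alpha d(x,Ty)^\sigma.\tag{1.1}$$

The mapping $T$ is called

(i) *α-nonexpansive* if (1.1) holds with $\sigma=2$ for all $x,y\in C$;

(ii) *generalized α-nonexpansive* if (1.1) holds with $\sigma=1$ whenever $\frac12r(x)\le\|x-y\|$.

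In 2011, Aoyama and Kohsaka [1] introduced the single-valued form of (i). In 2017, Pant and Shukla [13] introduced that of (ii), building on Suzuki [14], and Iqbal et al. [9] later gave its multi-valued version. In 2023, Li, Zhang and Wang [10] introduced the multi-valued class (i). Assuming compact values and the endpoint condition ($Tx=\{x\}$ for $x\in\mathrm{Fix}(T)$), they approximated common fixed points which also solve a split equilibrium problem.

Such classes are usually justified by an example which is not nonexpansive. That does not show that the *fixed point problem* is new. For instance, averaging reduces demicontractive mappings to quasi-nonexpansive ones (see Berinde [4]). Averaging cannot make the mappings above nonexpansive, since they may be discontinuous. Comparing fixed point sets is also too coarse, because any one-point set is the fixed point set of a constant mapping.

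Iterative methods produce approximate fixed point sequences, and hypotheses such as demiclosedness and hemicompactness concern only these sequences. We therefore call $T$ **reducible** if some single-valued nonexpansive $N:C\to C$ has exactly the same approximate fixed point sequences. Our main result is the following.

**Theorem 1.1.** *Let $0<\alpha<1$, $1\le p<\infty$, let $Z\neq\{0\}$ be a Banach space, and put $X=\ell_p(Z)$. Let $C$ range over the nonempty bounded closed convex subsets of $X$.*

*(i) Every α-nonexpansive $T:C\to C$ is reducible if and only if $X$ is a Hilbert space.*

*(ii) Every α-nonexpansive $T:C\to CB(C)$ is reducible if and only if $X$ is a Hilbert space and $\alpha>\frac12$.*

*Both statements also hold for generalized α-nonexpansive mappings.*

Here "Hilbert space" is meant isometrically. Irreducible single-valued mappings thus exist in $\ell_p$ and $L_p[0,1]$ for $1\le p<\infty$, $p\ne2$. They also exist in uniformly convex renormings of $\ell_2$ arbitrarily close to the usual norm: take for $Z$ a strictly convex non-Euclidean plane which is almost Euclidean.

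In the positive cases, Theorem 3.4 gives more. The mapping $N$ is an equilibrium resolvent and the two residuals are comparable, with no compactness, convexity of values or endpoint condition. Conversely, such a comparison with a uniform constant forces a Banach space to have every type below 2 and every cotype above 2 (Corollary 4.5). The main contributions are the multi-valued reduction and the converse results; the single-valued Hilbert case comes from the same proof.

The restriction $\alpha>\frac12$ is needed even for compact values and under the endpoint condition.

**Example 1.2.** Let $C$ be the unit ball of complex $\ell_2$, regarded as a real Hilbert space. Put $|x|=(|x_n|)_n$, let $S$ be the diagonal operator with entries $n/(n+1)$, and define

$$Tx=\{S|x|,\ iS|x|\}.$$

Then $\mathrm{Fix}(T)=\{0\}=T0$. With $c=\|S(|x|-|y|)\|$, we have $d_H(Tx,Ty)\le c\le\|x-y\|$ and

$$d(y,Tx)+d(x,Ty)\ge\big\|S|x|-|y|\big\|+\big\||x|-S|y|\big\|\ge\big\|(I+S)(|x|-|y|)\big\|\ge2c.$$

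So (1.1) holds for all $x,y$ and both values of σ when $\alpha\le\frac12$.

The sequences $\{e_n\}$ and $\{ie_n\}$ are approximate fixed point sequences, while $r(m_n)\ge\frac12$ at their midpoints $m_n$. If $N$ is nonexpansive and has these two approximate fixed point sequences, then

$$\|Nm_n-m_n\|^2=\tfrac12\|Nm_n-e_n\|^2+\tfrac12\|Nm_n-ie_n\|^2-\tfrac12\to0.$$

Hence $T$ is not reducible.

Section 3 uses Banach limits, anchored iterations of Halpern's type [8], the link between monotone operators and Kirszbraun's theorem [2, 12], and the enlargement inequality of [6]. Section 4 uses the central limit theorem to find convex sets which are almost Euclidean at large scales but not at small ones. Its averaging over signs is in the tradition of the counterexamples to Lipschitz extension and approximation in [3, Chapters 1 and 2].

## 2. Preliminaries

Let $C$ lie in a Hilbert space $H$. The equilibrium problem [5] for $F:C\times C\to\mathbb R$ has the solution set $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. The usual assumptions, for all $x,y,z\in C$, are:

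(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [7] *Under (A1)–(A4), for each $x\in H$ there is a unique $z=J^Fx\in C$ with $F(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The resolvent $J^F$ is firmly nonexpansive and $\mathrm{Fix}(J^F)=EP(F)$.*

**Lemma 2.2.** (Kirszbraun–Valentine, see [3]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.3.** [12] *If $V:H\to H$ is nonexpansive, then $W=\{(p,w):V(p+w)=p-w\}$ is maximal monotone. For $\lambda>0$, every $x\in H$ can be written uniquely as $p+\lambda w$ with $(p,w)\in W$, and $x\mapsto\lambda w$ is firmly nonexpansive.*

**Lemma 2.4.** *Let $C$ lie in a Banach space, let $N:C\to C$ be nonexpansive, and let $\lambda>0$. There is a nonexpansive $J_\lambda:C\to C$ with*

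$$\lambda\|J_\lambda x-NJ_\lambda x\|=\|x-J_\lambda x\|\le\lambda\|x-Nx\|.$$

This is standard: $J_\lambda x$ is the fixed point of the contraction $z\mapsto(x+\lambda Nz)/(1+\lambda)$.

**Lemma 2.5.** [11] *Let $Y$ be an infinite-dimensional Banach space, $p_Y$ the supremum of its types and $q_Y$ the infimum of its cotypes. Then $\ell_{p_Y}$ and $\ell_{q_Y}$ are finitely representable in $Y$.*

We fix a Banach limit, denoted by $\mathrm{LIM}$. For a bounded sequence $\{y_j\}\subset H$, the vector $\mathrm{LIM}\,y_j$ is defined weakly and lies in the closed convex hull of the sequence.

## 3. Reduction results

In this section $C$ lies in a Hilbert space $H$ and may be unbounded. We assume:

**(R)** $T:C\to CB(C)$ is α-nonexpansive ($\sigma=2$) or generalized α-nonexpansive ($\sigma=1$), and either $T$ is single-valued or $\alpha>\frac12$.

Put $Ux=x-Tx$. The notation $a\lesssim b$ means $a\le cb$ with $c>0$ depending only on α.

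**Lemma 3.1.** *There is $K=K(\alpha)\ge1$ such that, for all $x,y\in C$, $u\in Ux$ and $v\in Uy$,*

$$\langle x-y,u-v\rangle\ge\tfrac12\|u\|^2+\tfrac12\|v\|^2-K\|u\|\|v\|,\tag{3.1}$$

$$\|u\|\le4K\|v\|+5\|x-y\|.\tag{3.2}$$

*Moreover, $\|u\|\lesssim r(x)$.*

*Proof.* For any given $x,y,u,v$, (3.1) implies (3.2). Indeed, if $\|u\|>4K\|v\|$, then (3.1) gives $\frac14\|u\|^2\le\frac54\|x-y\|\|u\|$. Also, with $w=x-y$, (3.1) is equivalent to

$$\|w-u\|^2+\|w+v\|^2-2\|w\|^2\le2K\|u\|\|v\|.\tag{3.3}$$

**Step 1.** We show that $\|u\|\lesssim r(x)$.

Only the case $\alpha>\frac12$ needs proof. Apply (1.1) to $x$ and $y=x-u\in Tx$, and put $h=d_H(Tx,Ty)$. Since $d(x,Ty)\le r(x)+h$,

$$(2\alpha-1)\|u\|^\sigma\le\alpha(r(x)+h)^\sigma-h^\sigma\le\frac{\alpha}{1-\alpha}r(x)^\sigma.$$

**Step 2.** We prove (3.3) when $x,y$ satisfy (1.1).

By symmetry, assume $\|v\|\le\|u\|$. Put $a=x-u$ and $b=y-v$. Given $\varepsilon>0$, choose $a_*=x-u_*\in Tx$ and $b_*=y-v_*\in Ty$ such that $\|a-b_*\|^\sigma$ and $\|a_*-b\|^\sigma$ are at most $d_H(Tx,Ty)^\sigma+\varepsilon$. Under either alternative in (R),

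$$\alpha d(x,Ty)^\sigma\le\tfrac12\|x-b_*\|^\sigma+(\alpha-\tfrac12)\|x-b\|^\sigma,$$

and similarly for $d(y,Tx)$. Put $E=\|w-u\|^\sigma+\|w+v\|^\sigma-2\|w\|^\sigma$. Then (1.1) gives

$$\tfrac12\big(\|a-b_*\|^\sigma-\|x-b_*\|^\sigma\big)+\tfrac12\big(\|a_*-b\|^\sigma-\|a_*-y\|^\sigma\big)\le(\alpha-\tfrac12)E+\varepsilon.$$

In terms of $\Delta(f,g)=\|w+f+g\|^\sigma-\|w+f\|^\sigma-\|w+g\|^\sigma+\|w\|^\sigma$, this reads

$$(1-\alpha)E\le-\tfrac12\Delta(-u,v_*)-\tfrac12\Delta(-u_*,v)+\varepsilon.$$

By Step 1, $\|u_*\|\lesssim\|u\|$ and $\|v_*\|\lesssim\|v\|$. If $\sigma=2$, then $\Delta(f,g)=2\langle f,g\rangle$, and (3.3) follows.

If $\sigma=1$, then

$$|\Delta(f,g)|\le2\min\{\|f\|,\|g\|\},\qquad\|w\||\Delta(f,g)|\le8\|f\|\|g\|.$$

The second bound follows from the first when $\|w\|\le2(\|f\|+\|g\|)$. Otherwise it follows because the Hessian of the norm is bounded by $2/\|w\|$ on $w+[0,1]f+[0,1]g$. Hence $E_+=\max\{E,0\}$ satisfies $E_+\lesssim\|v\|$ and $\|w\|E_+\lesssim\|u\|\|v\|$.

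Put $s=\|w+v\|-\|w\|$, so that $|s|\le\|v\|$ and $\|w-u\|\le\|w\|+E_+-s$. The left side of (3.3) is then at most

$$2\|w\|E_++(E_+-s)^2+s^2\lesssim\|u\|\|v\|.$$

**Step 3.** We treat the remaining pairs.

Here $\sigma=1$ and $\|w\|<\frac12\min\{r(x),r(y)\}$. Again let $\|v\|\le\|u\|$ and $b=y-v$. Applying (1.1) to $y$ and $b$ gives

$$r(b)\le(1-2\alpha)\|v\|+\alpha d(y,Tb).\tag{3.4}$$

Since $d(y,Tb)\le\|v\|+r(b)$, we get $r(b)\le\|v\|$. Also $\frac12\|v\|\le\|x-b\|\le\frac32\|v\|$. Thus Step 2 applies to $x$ and $b$, and (3.2) for that pair yields $\|u\|\lesssim\|v\|$. So the left side of (3.3) is $\lesssim\|v\|^2\le\|u\|\|v\|$. Enlarging $K$ completes the proof. ∎

Inequality (3.1) alone does not give reducibility. For large $K$ it holds for every self-mapping of a bounded set whose residual is bounded away from zero. The next lemma is the key additional fact.

**Lemma 3.2.** *There is $R=R(\alpha)$ with the following property. For all $z\in C$ and $\rho>0$ there are $y\in C$ and $v\in Uy$ such that $\|y-z\|\le R\rho$ and*

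$$\langle y-z,v\rangle<\tfrac18\rho^2+\tfrac12\|v\|^2-K\rho\|v\|.$$

*Proof.* Suppose the property fails for some $R$. After translating and rescaling, $z=0$ and $\rho=1$. Then

$$\|b\|^2\le\|y\|^2-\tfrac14+2K\|y-b\|\qquad(y\in C,\ \|y\|\le R,\ b\in Ty).\tag{3.5}$$

In particular, $\|b\|\le\|y\|+2K$ for these $y$ and $b$. We reach a contradiction when $R$ is large in terms of α.

**Case 1: $\sigma=1$.** Put $y_0=0$ and choose $v_0\in Uy_0$, so that $\|v_0\|\le2K$. Inductively, put $y_{j+1}=y_j-v_j$ and choose $v_{j+1}\in Uy_{j+1}$ with $\|v_{j+1}\|\le r(y_{j+1})+2^{-j}$. Let

$$\delta_j=\|v_j\|+\|v_{j+1}\|-\|v_j+v_{j+1}\|\ge0.$$

Since $d(y_j,Ty_{j+1})\le\|v_j+v_{j+1}\|$, inequality (3.4) gives

$$(1-\alpha)(\|v_{j+1}\|-\|v_j\|)+\alpha\delta_j\le2^{-j}.$$

Therefore $\sup_j\|v_j\|$, $\sum_j\delta_j$ and the total variation of $\{\|v_j\|\}$ are all $\lesssim1$. The parallelogram law gives

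$$\|v_{j+1}-v_j\|^2\le(\|v_{j+1}\|-\|v_j\|)^2+2(\|v_j\|+\|v_{j+1}\|)\delta_j,$$

so

$$\sum_{j\ge1}\|v_j-v_{j-1}\|^2\lesssim1.\tag{3.6}$$

There is $c=c(\alpha)>0$ with $\|y_n\|\le R$ for $n\le cR$. For these $n$, summing (3.5) gives $\|y_n\|^2\lesssim n$ and $\sum_{j<n}\|v_j\|\ge n/(8K)$. By the Cauchy–Schwarz inequality and summation by parts,

$$n\lesssim\sum_{j<n}\|v_j\|^2=\sum_{j=1}^n\langle y_j,v_j-v_{j-1}\rangle-\langle y_n,v_n\rangle.$$

Take $n=m^2\le cR$ and split the last sum at $m$. We obtain

$$m^2\lesssim m+m^2\Big(\sum_{m<j\le m^2}\|v_j-v_{j-1}\|^2\Big)^{1/2}.$$

For $m\ge m_0(\alpha)$, the sum in parentheses is thus bounded below by a positive constant depending only on α. As $R$ grows, arbitrarily many disjoint intervals $(m,m^2]$ become available. This contradicts (3.6).

**Case 2: $\sigma=2$.** Let $\lambda,\mu\in(0,1]$. They will be chosen in terms of α, and $R$ in terms of them; implied constants do not depend on $\lambda,\mu,R$. Define

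$$x_0=0,\qquad a_j\in Tx_j,\qquad x_{j+1}=(1-\mu)a_j.$$

If $R\ge2K/\mu$, induction gives $\|a_j\|\le2K/\mu$. Put $\bar a=\mathrm{LIM}\,a_j$, $M^2=\mathrm{LIM}\|a_j\|^2$, and

$$\Psi(y)=\mathrm{LIM}\|y-a_j\|^2,\qquad\Phi(y)=\mathrm{LIM}\,d(y,Tx_j)^2,\qquad D=\Psi-\Phi\ge0.$$

For every $b\in H$,

$$\|b-x_{j+1}\|^2=\|b-a_j\|^2+2\mu\langle a_j,b-a_j\rangle+\mu^2\|a_j\|^2.$$

Let $y\in C$ and $P(y)=2\mu\langle\bar a,y\rangle-2\mu M^2+\mu^2M^2$. Use this identity with $b=y$, and then with all $b\in Ty$, for which $\|b-y\|\lesssim r(y)$. Shift invariance gives

$$\mathrm{LIM}\|y-x_j\|^2=\Psi(y)+P(y),$$

$$\mathrm{LIM}\,d(x_j,Ty)^2-\mathrm{LIM}\,d(a_j,Ty)^2-P(y)\lesssim\mu Mr(y).$$

For $b\in Ty$ we have $d_H(Tx_j,Ty)^2\ge\alpha d(a_j,Ty)^2+(1-\alpha)d(b,Tx_j)^2$. Insert this in (1.1), apply $\mathrm{LIM}$ and divide by $1-\alpha$. The result is

$$\Phi(b)-\Phi(y)+\beta D(y)-P(y)\lesssim\mu Mr(y),\tag{3.7}$$

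where $\beta=(2\alpha-1)/(1-\alpha)$. If $T$ is single-valued, then $D=0$ and we replace β by 1. So $\beta>0$ under (R).

Put $G=\Phi+\lambda\|\cdot\|^2$ and $g=\inf_CG$. The quadratic function $G+D=\Psi+\lambda\|\cdot\|^2$ has its minimum at $y^*=\bar a/(1+\lambda)\in C$, and this minimum is at least $g$. Hence

$$\|y-y^*\|^2\le G(y)-g+D(y).\tag{3.8}$$

Since $\|\bar a\|\le M$, we also have $P(y)\le2\mu M\|y-y^*\|-\mu\lambda M^2+\mu^2M^2$. Put

$$\tau=\mu M+\lambda,\qquad\Gamma=\tfrac14\lambda+\mu\lambda M^2.$$

Adding λ times (3.5) to (3.7), we get, for $y\in C$ with $\|y\|\le R$ and $b\in Ty$,

$$G(b)-G(y)+\beta D(y)+\Gamma\lesssim\tau\big(\|y-y^*\|+r(y)+\tau\big).\tag{3.9}$$

Choose $y_0\in C$ with $G(y_0)\le g+\lambda^2$, and then $y_1\in Ty_0$ and $y_2\in Ty_1$. Since $g\le G(0)\le M^2$, we have $\lambda\|y_0\|^2\le M^2+1$. Thus $\|y_0\|,\|y_1\|\le R$ if $R$ is large in terms of $K,\lambda,\mu$.

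Let $e=\|y_0-y^*\|+\|y_1-y^*\|$. Then $r(y_0)\le e$, and $r(y_1)\lesssim e$ by (3.2). Applying (3.9) first to $(y_0,y_1)$ and then to $(y_1,y_2)$ gives

$$(G(y_1)-g)+\beta D(y_0)+\Gamma\lesssim\tau(e+\tau),\qquad\beta D(y_1)\lesssim\tau(e+\tau).$$

All terms on the left are nonnegative. By (3.8), $e^2\lesssim\tau(e+\tau)$, so $e\lesssim\tau$. Consequently there is $c_1=c_1(\alpha)\ge1$ with

$$\tfrac14\lambda+\mu\lambda M^2\le c_1(\lambda^2+\mu^2M^2).$$

This is false for $\lambda=1/(8c_1)$ and $\mu=\lambda/c_1$. ∎

**Lemma 3.3.** *There is a maximal monotone set $W\subset C\times H$, of the form in Lemma 2.3, such that*

$$\langle y-p,v-w\rangle\ge-K\|v\|^2\qquad(y\in C,\ v\in Uy,\ (p,w)\in W).\tag{3.10}$$

*Proof.* Let $I$ be the set of triples $i=(y_i,v_i,n_i)$, where $y_i\in C$, $v_i\in Uy_i$, and $n_i$ is in the normal cone of $C$ at $y_i$. Put $g_i=v_i+n_i$ and $\varepsilon_i=K\|v_i\|^2$. By (3.1) and the monotonicity of the normal cone,

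$$\langle y_i-y_j,g_i-g_j\rangle\ge-\varepsilon_i-\varepsilon_j.$$

Therefore $(y_i+g_i,\,2\sqrt{\varepsilon_i}\,e_i)\mapsto y_i-g_i$ is a well-defined nonexpansive mapping from a subset of $H\oplus\ell_2(I)$ into $H$. Extend it by Lemma 2.2, let $V$ be the restriction of the extension to $H$, and define $W$ by Lemma 2.3. For $(p,w)\in W$,

$$\|(y_i-g_i)-(p-w)\|^2\le\|(y_i+g_i)-(p+w)\|^2+4\varepsilon_i,$$

that is, $\langle y_i-p,g_i-w\rangle\ge-\varepsilon_i$. Taking $n_i=0$ gives (3.10). Taking $y_i=P_Cp$, the nearest point of $C$ to $p$, and $n_i=t(p-P_Cp)$ with $t\to\infty$ gives $p\in C$. ∎

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a Hilbert space, let $0<\alpha<1$, and let $T$ satisfy (R). There are a constant $\Lambda=\Lambda(\alpha)>0$ and a continuous bifunction $F$ on $C\times C$ satisfying (A1)–(A4) such that*

$$\langle x-a,x-J^Fx\rangle\ge\frac1{16}\|x-a\|^2+\frac1\Lambda\|x-J^Fx\|^2\qquad(x\in C,\ a\in Tx).\tag{3.11}$$

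*Consequently,*

$$\frac1{16}\sup_{a\in Tx}\|x-a\|\le\|x-J^Fx\|\le\Lambda\,d(x,Tx)\qquad(x\in C),$$

*and $T$ is reducible.*

*Proof.* Take $W$ from Lemma 3.3.

**Step 1.** We show that there is $L=L(\alpha)\ge1$ with the following property. For every $s>0$, each $\xi\in C$ can be written as $\xi=z+s\bar v$, where

$$\langle y-z,v-\bar v\rangle\ge\tfrac14\|v\|^2-L\|\bar v\|^2\qquad(y\in C,\ v\in Uy),\tag{3.12}$$

$$\langle z-p,\bar v-w\rangle\ge-L\|\bar v\|^2\qquad((p,w)\in W).\tag{3.13}$$

Put $\mu=1/(1+2s)$ and define

$$y_0=\xi,\qquad v_j\in Uy_j,\qquad y_{j+1}=\mu\xi+(1-\mu)(y_j-\tfrac12v_j)\in C.$$

By (3.1),

$$\|y_j-\tfrac12v_j-\xi\|^2\le\|y_j-\xi\|^2+\|y_j-\xi\|\|v_0\|+K^2\|v_0\|^2\le(\|y_j-\xi\|+K\|v_0\|)^2.$$

So $\{y_j\}$ is bounded, and so is $\{v_j\}$ by (3.2). Put $z=\mathrm{LIM}\,y_j\in C$, $\bar v=\mathrm{LIM}\,v_j$ and $\rho^2=\mathrm{LIM}\|v_j\|^2$. The recursion gives $\xi=z+s\bar v$ and

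$$y_{j+1}-z=(1-\mu)\big(y_j-z-\tfrac12(v_j-\bar v)\big).$$

Taking squared norms and applying $\mathrm{LIM}$, we find $\mathrm{LIM}\langle y_j-z,v_j\rangle\le\frac14\rho^2$. Hence

$$\mathrm{LIM}\langle y_j-y,v_j-v\rangle\le\tfrac14\rho^2+\langle z-y,\bar v-v\rangle\qquad(y,v\in H).\tag{3.14}$$

For $y\in C$ and $v\in Uy$, (3.1) and (3.14) give

$$\langle y-z,v-\bar v\rangle\ge\tfrac14\rho^2+\tfrac12\|v\|^2-K\rho\|v\|.\tag{3.15}$$

If $\rho>8R\|\bar v\|$, then $|\langle y-z,\bar v\rangle|\le\frac18\rho^2$ for $\|y-z\|\le R\rho$, and (3.15) contradicts Lemma 3.2. Thus $\rho\le8R\|\bar v\|$. Now (3.12) follows from (3.15), and (3.13) from (3.10) and (3.14).

**Step 2.** We compare $T$ with $W$.

Put $s=9L$ and $\lambda=4s^2$. Given $x\in C$, write $x=p+\lambda w$ with $(p,w)\in W$. The point $\xi=p+sw$ lies on the segment $[p,x]\subset C$, so Step 1 applies to it.

Since $z-p=s(w-\bar v)$, inequality (3.13) gives $\|\bar v-w\|\le\frac13\|\bar v\|$. Therefore

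$$\|\bar v\|\le\tfrac32\|w\|,\qquad\langle w,\bar v\rangle\ge\tfrac12\|w\|^2,\qquad\|z-p\|\le\tfrac s2\|w\|.$$

Let $u\in Ux$. Since $x-z=\lambda w-(z-p)$, (3.12) yields

$$\begin{aligned}\lambda\langle w,u\rangle&\ge\tfrac\lambda2\|w\|^2-\tfrac s2\|w\|\big(\|u\|+\tfrac32\|w\|\big)+\tfrac14\|u\|^2-\tfrac s4\|w\|^2\\&\ge\tfrac18\|u\|^2+\tfrac\lambda4\|w\|^2.\end{aligned}\tag{3.16}$$

**Step 3.** We define $F$.

By Lemma 2.3, the formula $B(p+\frac\lambda2w)=\frac\lambda2w$, for $(p,w)\in W$, defines a continuous monotone operator on $H$. So $F(x,y)=\langle Bx,y-x\rangle$ satisfies (A1)–(A4).

For $x=p+\lambda w\in C$, the point $x'=p+\frac\lambda2w$ lies in $C$ and satisfies $Bx'=x-x'$. Thus $J^Fx=x'$ and $x-J^Fx=\frac\lambda2w$. Now (3.16) gives (3.11) with $\Lambda=2\lambda$. The remaining assertions follow from the Cauchy–Schwarz inequality and Lemma 2.1. ∎

This applies to the problem studied in [10]. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. For bifunctions $F_1$ on $C$ and $F_2$ on $Q$, the split equilibrium problem has the solution set

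$$SEP(F_1,F_2;A)=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

**Corollary 3.5.** *Let $F_2$ satisfy (A1)–(A4), let $T_1,\dots,T_m$ satisfy (R), and put $\tilde Ax=(Ax,x,\dots,x)$. There is a bifunction $\tilde F$ on $Q\times C^m$ satisfying (A1)–(A4) such that*

$$SEP(F_1,F_2;A)\cap\bigcap_{i=1}^m\mathrm{Fix}(T_i)=SEP(F_1,\tilde F;\tilde A).$$

*For $x\in C$, the quantities $\|\tilde Ax-J^{\tilde F}\tilde Ax\|^2$ and $\|Ax-J^{F_2}Ax\|^2+\sum_id(x,T_ix)^2$ are comparable, with constants depending only on α.*

*Proof.* Let $\tilde F$ be the coordinatewise sum of $F_2$ and the bifunctions given by Theorem 3.4. Its resolvent acts coordinatewise, and both claims follow. ∎

## 4. Irreducibility results

Fix $0<\alpha<1$ and a space $X=\ell_p(Z)$ as in Theorem 1.1 which is not a Hilbert space. Thus $p\ne2$, or $Z$ is not a Hilbert space. For a $Z$-valued random vector, write $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$. Euclidean norms are denoted by $|\cdot|$.

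**Lemma 4.1.** *There is a nonzero symmetric $Z$-valued random vector ξ, with finitely many values, such that the following holds. If $\xi'$ is an independent copy of ξ and $\nu(a,b)=\|a\xi+b\xi'\|_p$, then there are Euclidean unit vectors $e,f\in\mathbb R^2$ with*

$$\langle e,f\rangle\nu(e)>\nu(f).\tag{4.1}$$

*Proof.* If (4.1) never holds, then dividing an arc of length θ from $e$ to $f$ into $n$ equal parts gives $\cos^n(\theta/n)\nu(e)\le\nu(f)$ for large $n$. So ν is constant on the unit circle. It therefore suffices to find ξ with $\|(\xi+\xi')/\sqrt2\|_p\ne\|\xi\|_p$.

For $p\ne2$, take a random sign times a nonzero vector.

For $p=2$, take $x,y\in Z$ violating the parallelogram law. The uniform distributions on $\{\pm x\pm y\}$ and on $\{\pm\sqrt2x,\pm\sqrt2y\}$ have the same covariance but different $L_2$ norms. For each of them, consider $2^{-j/2}$ times the sum of $2^j$ independent copies. By the central limit theorem and the boundedness of fourth moments, the two sequences of $L_2$ norms have the same limit. Hence one of them changes between some $j$ and $j+1$. Take its $j$-th normalized sum as ξ. ∎

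Let $G$ be the centered Gaussian vector with the covariance of ξ, and rescale so that $\|G\|_p=1$. Take independent copies $\xi_i,\xi_i'$ of ξ. For $t=(t_1,\dots,t_k)\in(\mathbb R^2)^k$ put

$$|t|=\Big(\frac1k\sum_i|t_i|^2\Big)^{1/2},\qquad\|t\|_{(k)}=\Big\|\frac1{\sqrt k}\sum_i(t_{i,1}\xi_i+t_{i,2}\xi_i')\Big\|_p,$$

$$Q_k=\{t:|t_i|\le1\text{ for all }i\},\qquad Pt=(\langle t_i,e\rangle e)_{i\le k}.$$

The underlying probability space is finite. So $E_k=((\mathbb R^2)^k,\|\cdot\|_{(k)})$ embeds isometrically into finitely many coordinates of $X$. Conditioning on $(\xi_i,\xi_i')$ shows that

$$\nu(t_i)\le\sqrt k\,\|t\|_{(k)},\quad\text{with equality if }t_j=0\text{ for all }j\ne i.\tag{4.2}$$

On the other hand,

$$\eta_k:=\sup_{t\in2Q_k}\big|\,\|t\|_{(k)}-|t|\,\big|\to0.\tag{4.3}$$

Indeed, take any $t^{(k)}\in2Q_k$ and any subsequence along which $|t^{(k)}|$ tends to a limit ρ. The summands are uniformly $O(k^{-1/2})$ and lie in a fixed finite-dimensional space. By Lindeberg's theorem, the sums converge in law to $\rho G$. Their moments of each order are bounded by Hoeffding's inequality, so their $L_p$ norms tend to ρ.

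We first show that no almost nonexpansive mapping can imitate the projection $P$.

**Lemma 4.2.** *There is $\delta\in(0,1)$ such that, for all large $k$, no mapping $J:Q_k\to Q_k$ has all three of the following properties:*

*(a) $J$ is $(1+\delta)$-Lipschitz for $\|\cdot\|_{(k)}$;*

*(b) $|Jt-PJt|\le\delta$ for all $t\in Q_k$;*

*(c) $|Jt-t|\le\delta$ whenever $t=Pt\in Q_k$.*

*Proof.* Suppose that $J$ exists and $\eta_k\le\delta$. Let $0<\beta<1$. For $\epsilon\in\{\pm1\}^k$ put $x_\epsilon=(\beta\epsilon_if)_i$ and $y_\epsilon=(\epsilon_ie)_i$. Since $|y_\epsilon|=1$, properties (a) and (c) and (4.3) give

$$1-\frac1k\sum_i\epsilon_i\langle(Jx_\epsilon)_i,e\rangle\le|Jx_\epsilon-y_\epsilon|\le|e-\beta f|+6\delta\le1-\beta\langle e,f\rangle+\tfrac12\beta^2+6\delta.$$

Average over the signs, and put $m_i=\mathbb E_\epsilon[\epsilon_i(Jx_\epsilon)_i]$ and $m=\frac1k\sum_im_i$. Then

$$\langle m,e\rangle\ge\beta\langle e,f\rangle-\tfrac12\beta^2-6\delta.$$

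Changing $\epsilon_i$ moves $x_\epsilon$ by $2\beta\nu(f)/\sqrt k$ in $\|\cdot\|_{(k)}$. By (a) and (4.2), it moves $(Jx_\epsilon)_i$ by at most $2(1+\delta)\beta\nu(f)$ in the norm ν. Hence $\nu(m_i)\le(1+\delta)\beta\nu(f)$, and the same bound holds for $\nu(m)$.

By (b), $|m-\langle m,e\rangle e|\le\delta$. Combining these estimates gives

$$\beta\big(\langle e,f\rangle\nu(e)-\nu(f)\big)\le\tfrac12\beta^2\nu(e)+c\delta,$$

where $c$ depends only on ν. By (4.1), this is false if β and then δ are chosen small enough. ∎

We next show that an α-nonexpansive mapping can have nearly the residual of a relaxation of $P$. Put $\gamma=1/(2\alpha)>\frac12$ and $q=\max\{p,2\}$, and define for $c,d\ge0$

$$\Theta(c,d)=\begin{cases}\gamma c+(1-\gamma)d,&\alpha\le\frac12,\\ (\gamma c^q+(1-\gamma)d^q)^{1/q},&\alpha>\frac12.\end{cases}$$

This function is Lipschitz, positively homogeneous and increasing in $c$. For a single-valued $T$, consider the condition

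$$\Theta(\|Tx-Ty\|,\|x-y\|)\le\tfrac12\big(\|Tx-y\|+\|x-Ty\|\big)\quad\text{for all }x,y.\tag{4.4}$$

It implies (1.1) for all pairs and both values of σ. This follows from the convexity of the square when $\alpha\le\frac12$, and from the power mean inequality when $\alpha>\frac12$.

Condition (4.4) also passes to coordinatewise mappings of $\ell_p$-sums. For $\alpha\le\frac12$, write it as (1.1) with $\sigma=1$, where all coefficients are nonnegative, and use Minkowski's inequality. For $\alpha>\frac12$, use Minkowski's inequality together with

$$\Theta\big(\|(c_n)\|_{\ell_p},\|(d_n)\|_{\ell_p}\big)^p\le\sum_n\Theta(c_n,d_n)^p,$$

which is the triangle inequality for a weighted $\ell_{q/p}$ norm.

For $s,\kappa\in(0,1)$, define self-mappings of $Q_k$ by

$$S_st=(1-s)\Big(1-\frac s{|Pt|}\Big)_+Pt,\qquad T_s=(1-\kappa)I+\kappa S_s,$$

with $S_st=0$ when $Pt=0$. Then

$$|(t-T_st)-\kappa(t-Pt)|\le2s\qquad(t\in Q_k).\tag{4.5}$$

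**Lemma 4.3.** *There is $\kappa=\kappa(\alpha,p)\in(0,1)$ with the following property. For each $s\in(0,1)$ there is $\eta(s)>0$ such that, for every $k$, the mapping $T_s$ satisfies (4.4) in every norm which differs from $|\cdot|$ by at most $\eta(s)$ on $2Q_k$.*

*Proof.* We first use the Euclidean norm. The mapping $S_s$ is $1-s$ times the proximal mapping of the sum of $s|\cdot|$ and the indicator function of the range of $P$. So it is firmly nonexpansive and $(1-s)$-Lipschitz.

For $w=x-y\ne0$, put $z=w-(S_sx-S_sy)$ and $\theta=\langle w,z\rangle/|w|^2$. Then $s\le\theta\le1$ and $|z|^2\le\theta|w|^2$. Hence

$$|T_sx-T_sy|\le\sqrt{1-\kappa(2-\kappa)\theta}\,|w|,$$

$$\tfrac12(|T_sx-y|+|x-T_sy|)\ge|w-\tfrac\kappa2z|\ge(1-\tfrac12\kappa\theta)|w|.$$

As $\kappa\to0$, we have $\Theta(\sqrt{1-\kappa(2-\kappa)\theta},1)=1-\gamma\kappa\theta+O(\kappa^2\theta)$, uniformly for $\theta\in[0,1]$. Since $\gamma>\frac12$, we can fix κ and $c_0>0$ so that

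$$\Theta\big(\sqrt{1-\kappa(2-\kappa)\theta},1\big)\le1-\tfrac12\kappa\theta-c_0\theta\qquad(0\le\theta\le1).\tag{4.6}$$

Thus (4.4) holds in the Euclidean norm with a margin of $c_0s|x-y|$.

Now let $\|\cdot\|$ differ from $|\cdot|$ by at most η on $2Q_k$. The four vectors in (4.4) lie in $2Q_k$. So there is $b=b(\alpha,p,s)$ such that (4.4) holds whenever $|x-y|\ge b\eta$.

Suppose $|x-y|<b\eta$. If $S_sx=S_sy=0$, then

$$\|T_sx-T_sy\|=(1-\kappa)\|w\|,\qquad\|T_sx-y\|+\|x-T_sy\|\ge(2-\kappa)\|w\|,$$

and (4.6) with $\theta=1$ gives (4.4).

Otherwise, by symmetry, $S_sx\ne0$. Then $|x-S_sx|\ge|Px|-|S_sx|\ge s$, so

$$\|T_sx-y\|\ge\kappa s-(b+1)\eta.$$

Both $\|x-y\|$ and $\|T_sx-T_sy\|$ are at most $(b+1)\eta$. Hence (4.4) holds when η is small enough. ∎

**Theorem 4.4.** *Let $0<\alpha<1$, $1\le p<\infty$, and suppose that $X=\ell_p(Z)$ is not a Hilbert space. There are a bounded closed convex set $C\subset X$ and a uniformly continuous $T:C\to C$ with $\mathrm{Fix}(T)=\{0\}$ which is both α-nonexpansive and generalized α-nonexpansive, but is not reducible.*

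*Proof.* **Step 1.** We construct $T$.

Put $s_n=2^{-n}$, and choose $k_n\to\infty$ with $\eta_{k_n}\le\min\{s_n,\eta(s_n)\}$. Place the spaces $E_{k_n}$ on disjoint sets of coordinates of $X$, and define

$$C=\Big\{(x_n):x_n\in Q_{k_n},\ \sum_n|x_n|^p\le1\Big\},\qquad Tx=(T_{s_n}x_n)_n.$$

The set $C$ is closed and convex, and by (4.3) it lies in the ball of radius 2. Since $|T_st|<|t|$ for $t\ne0$, we have $T(C)\subset C$ and $\mathrm{Fix}(T)=\{0\}$.

The $n$-th coordinate mapping is Lipschitz and increases distances by at most $2s_n$. So $T$ is uniformly continuous. By Lemma 4.3 and the remarks after (4.4), $T$ belongs to both classes.

**Step 2.** We show that $T$ is not reducible.

Suppose a nonexpansive $N:C\to C$ has the same approximate fixed point sequences. Then each of the two residuals is uniformly small wherever the other is small enough.

Take δ from Lemma 4.2 and $J_\lambda$ from Lemma 2.4. Since $\|J_\lambda x-NJ_\lambda x\|\le4/\lambda$, we can fix λ with

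$$\|J_\lambda x-TJ_\lambda x\|\le\tfrac12\kappa\delta\qquad(x\in C).$$

Identify $Q_{k_n}$ with its copy in $C$. For $t\in Q_{k_n}$, let $J^{(n)}t$ be the $n$-th component of $J_\lambda t$. Then $J^{(n)}:Q_{k_n}\to Q_{k_n}$ is nonexpansive, so it has property (a). By (4.3) and (4.5),

$$\kappa|J^{(n)}t-PJ^{(n)}t|\le\tfrac12\kappa\delta+3s_n,$$

so it has property (b) for large $n$.

If $t=Pt\in Q_{k_n}$, then $\|t-Tt\|\le3s_n$. Hence $\|t-J_\lambda t\|\le\lambda\|t-Nt\|\to0$ as $n\to\infty$, uniformly in these $t$. With (4.3), this gives property (c) for large $n$, contradicting Lemma 4.2. ∎

*Proof of Theorem 1.1.* Theorem 3.4 gives sufficiency in (i) and (ii). Theorem 4.4 shows that $X$ must be a Hilbert space. In that case $X$ is infinite-dimensional, so Example 1.2 shows that $\alpha>\frac12$ is necessary in (ii). All three results cover both classes of mappings. ∎

Since Lemmas 4.2 and 4.3 are finite-dimensional, they also apply to general Banach spaces.

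**Corollary 4.5.** *Let $Y$ be a Banach space and $0<\alpha<1$. Suppose there is $L\ge1$ such that every α-nonexpansive single-valued self-mapping $T$ of a compact convex set $C\subset Y$ admits a nonexpansive $N:C\to C$ with*

$$L^{-1}\|x-Tx\|\le\|x-Nx\|\le L\|x-Tx\|\qquad(x\in C).$$

*Then every space $\ell_p(Z)$, $1\le p<\infty$, which is finitely representable in $Y$ is a Hilbert space. In particular, $Y$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$.*

*Proof.* Suppose a non-Hilbert space $\ell_p(Z)$ is finitely representable in $Y$. Given $s\in(0,1)$, take $k$ large and embed $E_k$ almost isometrically in $Y$. We can arrange that the induced norm differs from $|\cdot|$ by at most $\min\{s,\eta(s)\}$ on $2Q_k$, and that its nonexpansive mappings are $(1+\delta)$-Lipschitz for $\|\cdot\|_{(k)}$.

By Lemma 4.3, $T_s$ is α-nonexpansive. Take the corresponding $N$ and $J_\lambda$. Lemma 2.4 and (4.5) give

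$$\kappa|J_\lambda t-PJ_\lambda t|\le3L/\lambda+3s\quad(t\in Q_k),\qquad|J_\lambda t-t|\le3L\lambda s+s\quad(t=Pt).$$

Choosing λ large and then $s$ small contradicts Lemma 4.2.

The last assertion is trivial in finite dimensions, and otherwise follows from Lemma 2.5. Here $q_Y=\infty$ is excluded because it would make every Banach space finitely representable in $Y$. ∎

**Remark 4.6.** (i) For $\alpha>\frac12$, Corollary 3.5 shows that the combined problem of [10] is a single split equilibrium problem with an equivalent residual. For $\alpha\le\frac12$, Example 1.2 shows that the class introduced there contains fixed point problems which no single-valued nonexpansive mapping reproduces. Theorem 3.4 is a structural result and does not provide a procedure for evaluating $J^F$.

(ii) Theorem 1.1 is a complete classification only among the spaces $\ell_p(Z)$. We do not know whether the hypothesis of Corollary 4.5 forces $Y$ to be isomorphic to a Hilbert space.
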